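\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,url}
\usepackage[T1]{fontenc}

\newcommand{\PP}{\bm{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathbf{E}\,}
\DeclareMathOperator{\CUT}{CUT}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Exact Margins of Superuniversal Codes\\ on Noncomputable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A computable $D$-ary code is superuniversal with margin $f$ on a sequence if, for all large $n$, it encodes the first $n$ symbols with fewer than $f(n)$ digits in excess of their prefix complexity $K$. D\k{e}bowski proved that a Bayesian code which describes the data length by a code $c$ has margin $|c(n)|+1$ almost surely, for prior-almost every parameter.

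We give an exact test for all margins, computable or not. The Bayesian code has margin $f$ whenever $\sum_n D^{|c(n)|-f(n)-K(n,f(n))}<\infty$. Conversely, if the series diverges then no computable code that describes the length by $c$ has this margin. This converse holds precisely for those Bayesian measures under which some fixed quantile of the probability of the data is summable over $n$.

For smooth models, including exponential families, we also remove the exceptional set of parameters. A similar series decides, for every parameter and every margin, whether the Bayesian code succeeds with probability one or zero. As a by-product we find the tail of the catch-up time up to a constant factor.
\end{abstract}

\section{How small can the margin be?}
\label{secIntro}

No computable prefix code compresses a string $x$ much below its prefix Kolmogorov complexity $K(x)$. D\k{e}bowski \cite{Debowski09} therefore proposed to judge a code $C$ by its Kolmogorov redundancy
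\[
R(x):=|C(x)|-K(x).
\]
This score remains meaningful when the data come from a noncomputable distribution, as they do in most statistical models.\footnote{We keep the notation of \cite{Debowski09}. The input alphabet $\mathbb{X}$ is finite or equals $\mathbb{N}$. Codewords and programs are written with $D\ge2$ digits, and $\log$ has base $D$. The prefix of length $n$ of an infinite sequence $\bm{x}$ is $x^n$. A measure of a string is the measure of its cylinder. We write $u\asymp v$ if $u=O(v)$ and $v=O(u)$.} The purpose of this article is to find which bounds on $R(x^n)$ hold almost surely.

\begin{definition}[margins, after \cite{Debowski09}]
A margin is any function $f:\mathbb{N}\to\mathbb{Z}$. For a computable prefix code $C$ we put
\[
\UU(C,f):=\{\bm{x}: R(x^n)<f(n)\text{ for all sufficiently large } n\}.
\]
The code is $(\mathcal{X},f(n))$-superuniversal if $\mathcal{X}\subset\UU(C,f)$. Its catch-up time $\CUT(\bm{x};C)$ is the supremum of those $n$ for which $R(x^n)\ge f(n)$, with $\sup\emptyset=0$.
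\end{definition}

Real margins can be rounded up, so nothing is lost by taking integers. Throughout, we fix a measurable family of probability measures $\{\PP_\theta:\theta\in\Theta\}$ and a prior $\pi$ such that the Bayesian measure $\PP=\int\PP_\theta\,d\pi(\theta)$ is computable. Notice that $\PP(\mathcal{X})=1$ if and only if $\PP_\theta(\mathcal{X})=1$ for $\pi$-almost all $\theta$, and likewise with $0$ in place of $1$. Codes need only be defined on strings with $\PP(x)>0$, and we disregard all other strings.

\begin{definition}[headers and Bayesian codes]
Let $c$ be a computable prefix code for natural numbers. A prefix code has header $c$ if it has the form $C(x)=c(|x|)\bm{C}(x)$. A computable code of this form is Bayesian if $|\bm{C}(x)|=-\log\PP(x)+O(1)$.
\end{definition}

The main result of \cite{Debowski09} concerns the Bayesian code with Shannon--Fano lengths. It yields
\begin{align}
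\label{Old}
\PP_\theta(\UU(C,|c|+1))=1\quad\text{for $\pi$-almost all }\theta .
\end{align}
Three things are left undecided by (\ref{Old}): whether the margin can be lowered, whether a different code can lower it further, and what happens at a given parameter.

The sharpest result on margins that we know of is due to Miller and Yu \cite{MillerYu11}. They characterized the functions $g$ such that $K(x^n)<n+g(n)$ infinitely often for almost all sequences of fair coin tosses. In the present terms, this settles the margins of the Bayesian code for one computable measure. As for individual parameters, Vovk and V'yugin \cite{VovkVyugin93} related the optimality of Bayesian compression to the Martin-L\"of randomness of $\theta$; see also \cite{Takahashi08}. D\k{e}bowski \cite{Debowski09b} showed that this randomness is also necessary in uniformly discretizable models, which include exponential families. These results on parameters correspond to the margin $|c(n)|+O(1)$.

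We treat arbitrary margins. Put
\begin{align}
\label{Series}
w(n,t):=D^{|c(n)|-t-K(n,t)},\qquad W(f):=\sum_n w(n,f(n)).
\end{align}
The only feature of the Bayesian measure that will matter is the following number.

\begin{definition}[spread]
The spread of $\PP$ is
\[
\rho:=\sup_{(b_n)}\ \liminf_{n\to\infty}\ \PP\{\bm{x}:\PP(x^n)\le b_n\},
\]
where the supremum runs over all summable sequences $b_n\ge0$.
\end{definition}

For instance, any mixture of nondegenerate iid sources has spread $1$. Theorem \ref{theoMain} states that (\ref{Old}) holds with any margin $f$ such that $W(f)<\infty$. When $W(f)=\infty$, \emph{every} computable code with header $c$ fails with probability at least $\rho$. When $\rho=0$, some code beats the series. Thus the series describes the attainable margins if and only if $\rho>0$. In that case each computable code, with or without a header, has all its margins matched by a single Bayesian code, with no additive loss.

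The second result concerns a single, possibly noncomputable, measure $\PP_\theta$ in a smooth $d$-dimensional model. Let $[\theta]_n$ be the parameter rounded to precision about $n^{-1/2}$. By Theorem \ref{theoEvery}, for \emph{every} regular $\theta$ and every $f$, the Bayesian code has $\PP_\theta(\UU(C,f))$ equal to $1$ or $0$ according as
\begin{align}
\label{SeriesTheta}
W_\theta(f):=\sum_n n^{d/2}\,D^{|c(n)|-f(n)-K(n,f(n),[\theta]_n)}
\end{align}
converges or diverges. For these models this answers the question posed in the conclusion of \cite{Debowski09} about margins $|c(n)|+\mathcal{E}(n)$, whatever the function $\mathcal{E}$ and the randomness deficiency of $\theta$.

The article proceeds as follows. Section \ref{secConverse} bounds the probability of large redundancy from both sides. Section \ref{secAlmostAll} derives the test (\ref{Series}) and the tail of the catch-up time. Section \ref{secEvery} derives the test (\ref{SeriesTheta}). Section \ref{secConclusion} lists what remains open.

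Several ingredients are borrowed. The shape of (\ref{Series}) and the counting argument for its sufficiency come from Miller and Yu \cite{MillerYu11}, as does the plan of proving necessity by compressing suitably chosen strings. Rounding the parameter to precision $n^{-1/2}$ is classical \cite{Rissanen84}, and it was combined with Kolmogorov complexity for the Bernoulli model by Vovk \cite{Vovk97}. The main new ingredient is a covering lemma. It selects the strings to be compressed with no knowledge of $f$ or $\theta$ and with no independence assumption. Its proof uses derandomization by an exponential potential, as in \cite{Raghavan88}.

\section{A converse to ``no hypercompression''}
\label{secConverse}

The proof of (\ref{Old}) rests on Barron's inequality, which says that data are rarely compressible below their minus log-probability. We need a finer form of this inequality and a converse to it. We use the following standard facts; for the first three see \cite{LiVitanyi97,Calude02}.
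\begin{enumerate}
\item A real function is computable if it can be approximated effectively to any given precision. It is lower semicomputable if it is the limit of a computable nondecreasing sequence of rational functions. Function $-K$ is lower semicomputable.
\item (Coding theorem.) We have $\sum_z D^{-K(z)}\le1$. If $\nu\ge0$ is a lower semicomputable function of finite objects and $\sum_z\nu(z)<\infty$ then $\nu(z)=O(D^{-K(z)})$.
\item (Kraft--Chaitin theorem.) Given a computable list of lengths $l_m$ with $\sum_m D^{-l_m}\le1$, one can effectively assign prefix-free codewords of these lengths. Hence, if $Q>0$ is computable and $\sum_{|x|=n}Q(x)\le1$ for all $n$, there is a computable code with header $c$ and $|\bm{C}(x)|=-\log Q(x)+O(1)$. In particular, Bayesian codes exist for every header.
\item (Chernoff bounds.) Let $S$ be a finite sum of independent variables with values in $[0,1]$. Then $\Pr(S>2m)\le e^{-m/3}$ if $\EE S\le m$, and $\Pr(S<m/2)\le e^{-m/8}$ if $\EE S\ge m$.
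\end{enumerate}

For a computable code $C$ and $t\in\mathbb{Z}$, write $B(n,t):=\{x\in\mathbb{X}^n:R(x)\ge t\}$. The upper bound is a weighted form of the improved counting theorem of \cite{MillerYu11}.

\begin{lemma}[counting]
\label{lemCount}
Let $\lambda(i,x)\ge0$ be computable, with $\sum_i\lambda(i,x)$ bounded. Then
\[
\sum_{x\in B(n,t)}\lambda(i,x)D^{-|C(x)|}=O\bigl(D^{-t-K(n,t,i)}\bigr).
\]
In particular, if $C$ has header $c$ and $|\bm{C}(x)|=-\log Q(x)+O(1)$ then $Q(B(n,t))=O(w(n,t))$.
\end{lemma}

\begin{proof}
The left-hand side multiplied by $D^t$ is lower semicomputable in $(n,t,i)$. Its sum over all triples is at most a constant times
\[
\sum_x\sum_{t\le R(x)}D^{t-|C(x)|}\le2\sum_xD^{-K(x)}\le2 .
\]
So the coding theorem applies. For the last claim take a single index and $\lambda=1$.
\end{proof}

For the converse, we have to show that the events $x^n\in B(n,f(n))$ are large and do not overlap too much. The next definition separates what an algorithm may know from what it may not.

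\begin{definition}[scheme]
A scheme consists of the following objects, computable uniformly in $n$, with finite sets given as lists:
\begin{enumerate}
\item lengths $\ell_1<\ell_2<\dots$, positive rationals $a_1\ge a_2\ge\dots$, and finite, possibly empty, index sets $I_n$;
\item for $i\in I_n$, a finite set $G_{n,i}\subset\mathbb{X}^{\ell_n}$ and rational weights $p_{n,i}:G_{n,i}\to(0,a_n]$ of total mass at most $1$.
\end{enumerate}
We put $\alpha_N:=\sum_n\min\{a_n,a_N\}\ln(2+|I_n|)$ and require $\alpha_1<\infty$.

A probability measure $\bm{\mu}$ fills the scheme to level $r$ along indices $(i_n)$ if there is $\gamma>0$ such that, for all large $n$, we have $i_n\in I_n$,
\begin{align}
\label{Fill}
\bm{\mu}(G_{n,i_n})\ge r,\qquad\text{and}\qquad
\gamma\bm{\mu}(x)\le p_{n,i_n}(x)\le\bm{\mu}(x)\quad\text{for }x\in G_{n,i_n}.
\end{align}
Neither $\bm{\mu}$ nor $(i_n)$ has to be computable.
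\end{definition}

\begin{lemma}[covering]
\label{lemCover}
For every scheme and rational $\delta\in(0,1)$ there are a constant $L$ and uniformly computable sets $A(n,i,k)\subset G_{n,i}$, where $i\in I_n$ and $k$ is an integer in $[0,1/a_n]$, such that
\begin{align}
\label{Small}
p_{n,i}(A(n,i,k))\le2ka_n
\end{align}
and the following holds. Choose any such pairs $(i_n,k_n)$ for $N\le n\le N'$. Write $A_n:=A(n,i_n,k_n)$ and $p_n:=p_{n,i_n}$, and let $V_n$ consist of the strings in $G_{n,i_n}$ that have no prefix in $A_N\cup\dots\cup A_{n-1}$. If $p_n(V_n)\ge\delta$ for all these $n$ then
\begin{align}
\label{Cover}
\sum_{n=N}^{N'}k_na_n\le\frac4\delta\sum_{n=N}^{N'}p_n(A_n\cap V_n)+L\alpha_N .
\end{align}
\end{lemma}

\begin{proof}
Put $A(n,i,0):=\emptyset$. A \emph{move} at stage $n$ is either a pair $(i,k)$ with $i\in I_n$ and $1\le k\le1/a_n$, or a pass, for which $k_n=0$ and $A_n=\emptyset$. A \emph{history} of length $n$ is a sequence of moves at stages $1,\dots,n$. Once the sets of these stages are chosen, a history determines $A_m$, $p_m$ and $V_m$ as in the statement, with $N=1$. Put $\xi_m:=1$ if the $m$-th move is not a pass and
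\[
p_m(V_m)\ge\delta,\qquad p_m(A_m\cap V_m)<\delta k_ma_m/2 .
\]
Put $\xi_m:=-1$ otherwise. Fix a rational $\beta>1$ with $\beta^2\le e^{\delta/8}$ and define
\[
\Phi_n:=\sum_{\text{histories of length }n}\beta^{\xi_1k_1+\dots+\xi_nk_n},\qquad
\Phi_0:=1,\qquad Z_n:=1+\frac{3|I_n|}{\beta-1}.
\]

Suppose that the sets of stages before $n$ are fixed. We claim that those of stage $n$ can be chosen so that (\ref{Small}) holds and $\Phi_n\le Z_n\Phi_{n-1}$. For each move $(i,k)$, form a random set $A'$ by including each string of $G_{n,i}$ independently with probability $ka_n$. Let $A(n,i,k):=A'$ if $p_{n,i}(A')\le2ka_n$, and $A(n,i,k):=\emptyset$ otherwise.

Consider a history of length $n-1$ followed by $(i,k)$. The set $V_n$ and the signs $\xi_1,\dots,\xi_{n-1}$ are not random. If $p_{n,i}(V_n)<\delta$ then $\xi_n=-1$. Otherwise $p_{n,i}(A')/a_n$ and $p_{n,i}(A'\cap V_n)/a_n$ are sums of independent $[0,1]$-valued variables, with means at most $k$ and at least $\delta k$ respectively. In either case
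\[
\Pr(\xi_n=1)\le e^{-k/3}+e^{-\delta k/8}\le2\beta^{-2k},
\]
so $\EE\beta^{\xi_nk}\le3\beta^{-k}$. Summing over all moves, the pass included, and over all histories gives $\EE\Phi_n\le Z_n\Phi_{n-1}$. This proves the claim. There are finitely many candidates and all quantities are rational, so an exhaustive search finds suitable sets.

Each summand of $\Phi_n$ is now at most $Z_1\cdots Z_n$. Thus every history satisfies
\begin{align}
\label{Partial}
\sum_{m=1}^n(\xi_mk_m-\log_\beta Z_m)\le0 .
\end{align}
Turn the pairs in the statement into a history by passing before stage $N$ and whenever $k_n=0$. Inequality (\ref{Partial}) holds for each $n\le N'$, and the positive weights $\min\{a_m,a_N\}$ are nonincreasing. Summation by parts therefore yields
\[
\sum_{n=N}^{N'}\xi_nk_na_n\le\sum_{m=1}^{N'}\min\{a_m,a_N\}\log_\beta Z_m\le L\alpha_N,
\]
where $L$ depends only on $\beta$. Finally,
\[
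\sum_nk_na_n=\sum_n\xi_nk_na_n+2\sum_{n:\,\xi_n=-1}k_na_n .
\]
Since $p_n(V_n)\ge\delta$, equality $\xi_n=-1$ implies $k_na_n\le(2/\delta)\,p_n(A_n\cap V_n)$. Hence (\ref{Cover}) follows.
\end{proof}

Compressing the sets $A(n,i,k)$ gives the announced converse.

\begin{theorem}
\label{theoLower}
Consider a computable code $C$, a scheme, and a computable sequence of positive rationals $u_n$ such that
\begin{align}
\label{Cheap}
D^{-|C(x)|}\le u_np_{n,i}(x)\quad\text{for all } i\in I_n,\ x\in G_{n,i}.
\end{align}
Let $\bm{\mu}$ fill the scheme to level $r$ along $(i_n)$ and let $0<r'<r$. Then there are constants $\kappa,L'>0$ such that, for all large $N$ and all sequences of integers $t_n$,
\begin{align}
\label{Lower}
\bm{\mu}\{\exists n\ge N:R(x^{\ell_n})\ge t_n\}
\ge\min\Bigl\{r',\ \kappa\sum_{n\ge N}\min\{1,v_n\}-L'\alpha_N\Bigr\},
\end{align}
where $v_n:=D^{-t_n-K(n,t_n,i_n)}/u_n$. In particular, if $\sum_nv_n=\infty$ then $R(x^{\ell_n})\ge t_n$ holds infinitely often with probability at least $r$.
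\end{theorem}

\begin{proof}
Apply Lemma \ref{lemCover} with $\delta\le\gamma(r-r')$. For $j\ge1$, let $T_j$ be the set of quadruples $(n,t,i,k)$ such that $t\in\mathbb{Z}$, $i\in I_n$, $k\in\{1,2,4,\dots\}$, and
\[
ka_n\le\min\bigl\{1,\ D^{-2j-t-K(n,t,i)}/u_n\bigr\}.
\]
These sets are uniformly enumerable. Hence the function
\[
\nu(x):=\sum_{j\ge1}\ \sum_{(n,t,i,k)\in T_j}\mathbf{1}_{\{x\in A(n,i,k)\}}\,D^{j+t-|C(x)|}
\]
is lower semicomputable. For fixed $j,n,t,i$, by (\ref{Cheap}) and (\ref{Small}), the sum of its terms over $x$ and $k$ is at most
\[
D^{j+t}\sum_k2ka_nu_n\le4D^{-j-K(n,t,i)},
\]
because $k$ runs through powers of two. So $\sum_x\nu(x)<\infty$, and the coding theorem provides $j\ge1$ such that $\nu(x)\le D^{j-K(x)}$ for all $x$. Fix this $j$. Comparing the bound with a single term of $\nu$, we obtain
\begin{align}
\label{Compressed}
A(n,i,k)\subset B(\ell_n,t)\quad\text{whenever }(n,t,i,k)\in T_j .
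\end{align}

Let $N$ be so large that (\ref{Fill}) holds for $n\ge N$. Let $k_n$ be the largest $k$ with $(n,t_n,i_n,k)\in T_j$, or $0$ if there is none. In both cases
\begin{align}
\label{Maximal}
2k_na_n+a_n\ge D^{-2j}\min\{1,v_n\}.
\end{align}
Denote the event in (\ref{Lower}) by $\mathcal{E}$. We may assume $\bm{\mu}(\mathcal{E})<r'$. By (\ref{Compressed}), the cylinders of all strings in $A_n$, $n\ge N$, lie in $\mathcal{E}$. Thus $\bm{\mu}(V_n)\ge r-r'$ and $p_n(V_n)\ge\delta$. Moreover, the events $x^{\ell_n}\in A_n\cap V_n$ are disjoint, so $\sum_{n\ge N}p_n(A_n\cap V_n)\le\bm{\mu}(\mathcal{E})$. Letting $N'\to\infty$ in (\ref{Cover}) and using (\ref{Maximal}), we get
\[
D^{-2j}\sum_{n\ge N}\min\{1,v_n\}\le\frac8\delta\,\bm{\mu}(\mathcal{E})+2L\alpha_N+\sum_{n\ge N}a_n .
\]
The last sum is at most $2\alpha_N$, which proves (\ref{Lower}). For the final claim let $N\to\infty$ and then $r'\to r$.
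\end{proof}

\section{Bayes attains every attainable margin}
\label{secAlmostAll}

First we replace $\PP$ by finite rational data. For each $n$, compute a finite set $F_n\subset\mathbb{X}^n$ of strings of positive probability and rationals $\tilde P(x)$ such that
\[
\PP(F_n)>1-2^{-n},\qquad (1-2^{-n})\PP(x)\le\tilde P(x)\le\PP(x)\quad\text{for }x\in F_n .
\]
Put $\tilde P(x):=0$ for the other strings. Then $\tilde P(S)\ge\PP(S)-2^{1-n}$ for all $S\subset\mathbb{X}^n$. For rational $r\in(0,1)$, let $q_n(r)$ be the least $a$ such that $\tilde P\{x\in F_n:\tilde P(x)\le a\}\ge r$, and let $q_n(r):=1$ if there is no such $a$. This is a rational in $(0,1]$, computable from $n$ and $r$, and
\begin{align}
\label{Quantile}
\PP\{\PP(x^n)\le2q_n(r)\}\ge r .
\end{align}

\begin{lemma}
\label{lemQuantile}
Series $\sum_nq_n(r)$ converges if $r<\rho$ and diverges if $r>\rho$.
\end{lemma}

\begin{proof}
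If $r<\rho$, take a summable $(b_n)$ with $\liminf_n\PP\{\PP(x^n)\le b_n\}>r$. For large $n$ we have $\tilde P\{x\in F_n:\tilde P(x)\le b_n\}\ge r$, so $q_n(r)\le b_n$. On the other hand, if the series converges then $\rho\ge r$ by (\ref{Quantile}).
\end{proof}

By the Kraft inequality, each code with header $c$ satisfies
\begin{align}
\label{Header}
\sum_{x\in F_n}D^{-|C(x)|}=O\bigl(D^{-|c(n)|}\bigr).
\end{align}
This is the only property of headers needed for lower bounds.

\begin{lemma}
\label{lemMixture}
Let a computable code $C$ satisfy (\ref{Header}). Let $(\ell_n)$ be a computable increasing sequence of lengths and $(a_n)$ a computable, nonincreasing and summable sequence of positive rationals. Suppose that $\PP\{\PP(x^{\ell_n})\le a_n\}\ge r$ for all $n$, and let $0<r'<r$. Then there are $\kappa,L'>0$ such that, for all large $N$ and all margins $f$,
\[
\PP\{\exists n\ge N:R(x^{\ell_n})\ge f(\ell_n)\}
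\ge\min\Bigl\{r',\ \kappa\sum_{n\ge N}\min\{1,w(\ell_n,f(\ell_n))\}-L'\sum_n\min\{a_n,a_N\}\Bigr\}.
\]
\end{lemma}

\begin{proof}
For an integer $M$ put $u_n:=MD^{-|c(\ell_n)|}$. Use a single index at each stage, weights $\tilde P$, and sets
\[
G_n:=\{x\in F_{\ell_n}:D^{-|C(x)|}/u_n\le\tilde P(x)\le a_n\}.
\]
This scheme satisfies (\ref{Cheap}). By (\ref{Header}) and $\PP\le2\tilde P$ on $F_{\ell_n}$, the strings of $F_{\ell_n}$ that violate the left inequality have total probability $O(1/M)$. Hence $\PP(G_n)\ge r-2^{-n}-O(1/M)$. For large $M$, measure $\PP$ thus fills the scheme to a level above $r'$, with $\gamma=1/2$. Apply Theorem \ref{theoLower} with $t_n=f(\ell_n)$, noting that $K(n,t)=K(\ell_n,t)+O(1)$.
\end{proof}

\begin{theorem}[almost all parameters]
\label{theoMain}
Let $\PP$ and $c$ be computable.
\begin{enumerate}
\item[(i)] If $W(f)<\infty$ then every Bayesian code $C$ with header $c$ has $\PP(\UU(C,f))=1$. Equivalently, $\PP_\theta(\UU(C,f))=1$ for $\pi$-almost all $\theta$.
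\item[(ii)] If $W(f)=\infty$ then $\PP(\UU(C,f))\le1-\rho$ for every computable code $C$ that has header $c$, or merely satisfies (\ref{Header}).
\item[(iii)] If $\rho=0$ then there are a computable code $C$ with header $c$ and a margin $f$ such that $W(f)=\infty$ and yet $\PP(\UU(C,f))=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lemCount} gives $\PP(B(n,f(n)))=O(w(n,f(n)))$, so the Borel--Cantelli lemma applies.

(ii) We may assume $\rho>0$. Take rationals $0<r'<r<\rho$, and put $\ell_n:=n$ and $a_n:=2\min_{m\le n}q_m(r)$. This sequence is summable by Lemma \ref{lemQuantile}. Since $\PP(x^n)\le\PP(x^m)$ for $m\le n$, inequality (\ref{Quantile}) gives $\PP\{\PP(x^n)\le a_n\}\ge r$. By Lemma \ref{lemMixture}, for every large $N$ the margin is violated at some $n\ge N$ with probability at least $r'$. Let $N\to\infty$ and then $r'\to\rho$.

(iii) We build a code that favors the least probable strings. For $j\ge1$, put
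\[
E_{n,j}:=\{x\in F_n:\tilde P(x)<q_n(4^{-j})\}.
\]
The definition of $q_n$ gives $\tilde P(E_{n,j})<4^{-j}$. For $|x|=n$, define
\[
Q(x):=\frac12\PP(x)+\frac12\tilde P(x)\sum_{j:\,x\in E_{n,j}}2^j .
\]
Only indices with $4^{-j}>\tilde P(x)>0$ occur in the sum, so $Q$ is computable. Also $\sum_{|x|=n}Q(x)\le1$. Let $C$ be a computable code with header $c$ and $|\bm{C}(x)|=-\log Q(x)+O(1)$. By Lemma \ref{lemCount} there is a constant $M$ such that $2Q(B(n,t))\le Mw(n,t)$ for all $n$ and $t$.

By Lemma \ref{lemQuantile}, we can partition $\mathbb{N}$ into consecutive finite intervals $J_1,J_2,\dots$ with
\[
1\le\sum_{n\in J_j}q_n(4^{-j})\le2 .
\]
For fixed $n$, the value $w(n,t)$ tends to $0$ as $t\to\infty$ and to $\infty$ as $t\to-\infty$. So for $n\in J_j$ we may define $f(n)$ as the least $t$ with $Mw(n,t)<q_n(4^{-j})$. Since $K(n,t-1)=K(n,t)+O(1)$, minimality gives $w(n,f(n))\asymp q_n(4^{-j})$ uniformly in $n$ and $j$. Thus $W(f)=\infty$.

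Now let $n\in J_j$ and $x\in B(n,f(n))\cap F_n$. Then $\tilde P(x)\le2Q(x)<q_n(4^{-j})$. Hence $x\in E_{n,j}$, and therefore $\PP(x)\le2\tilde P(x)\le2^{2-j}Q(x)$. Consequently,
\[
\PP(B(n,f(n)))\le2^{-n}+2^{1-j}q_n(4^{-j}).
\]
These bounds are summable over $n$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

Statement (\ref{Old}) is the case $f=|c|+1$ of part (i), since then $w(n,f(n))\asymp D^{-K(n)}$. Parts (i) and (ii) together compare Bayesian codes with arbitrary ones.

\begin{corollary}
\label{corComplete}
Let $\rho>0$. For every computable prefix code $C$ there is a Bayesian code $C^*$ such that, for all margins $f$, inequality $\PP(\UU(C,f))>1-\rho$ implies $\PP(\UU(C^*,f))=1$.
\end{corollary}

\begin{proof}
The positive rationals $y_n:=\sum_{x\in F_n}D^{-|C(x)|}$ are computable and sum to at most $1$. Take a computable prefix code $c$ with $|c(n)|=\lceil-\log y_n\rceil$, and a Bayesian code $C^*$ with this header. Then (\ref{Header}) holds. Part (ii) gives $W(f)<\infty$, and part (i) applies to $C^*$.
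\end{proof}

\begin{example}[models of full spread]
Suppose that $\sum_n\PP_\theta(x^n)<\infty$ holds $\PP_\theta$-almost surely for $\pi$-almost all $\theta$. This is true for nondegenerate iid sources. By the Shannon--McMillan--Breiman theorem, it is also true for stationary ergodic sources with a finite alphabet and a positive entropy rate. We claim that $\rho=1$, so that Theorem \ref{theoMain} becomes a zero-one law.

Indeed, $\PP(x^n)/\PP_\theta(x^n)$ is a nonnegative $\PP_\theta$-supermartingale, so it is almost surely bounded. Hence $S:=\sum_n\PP(x^n)$ is $\PP$-almost surely finite. Given $\epsilon>0$, choose $M$ with $\PP\{S>M\}<\epsilon$. The sequence $b_n:=\epsilon^{-1}\EE[\PP(x^n)\mathbf{1}_{\{S\le M\}}]$ is summable, and $\PP\{\PP(x^n)>b_n\}\le2\epsilon$ by the Markov inequality.
\end{example}

To see how much can be saved in (\ref{Old}), introduce the tails
\[
\Omega_n:=\sum_{m\ge n}D^{-K(m)},
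\]
which decrease to zero.

\begin{example}[smaller margins]
Since $K(n,t)\ge K(n)-O(1)$, the Bayesian code has margin $|c(n)|-K(n)+h(n)$ for every integer function $h$ with $\sum_nD^{-h(n)}<\infty$.

There is also a saving that grows monotonically to infinity. Let $f=|c|-g$, where $g(n):=\lfloor\sigma\log(1/\Omega_n)\rfloor$. For $0<\sigma<1$, the sum $W(f)$ is at most a constant times
\[
\sum_n(\Omega_n-\Omega_{n+1})\Omega_n^{-\sigma}\le\int_0^1y^{-\sigma}dy<\infty .
\]
For $\sigma>1$, the bound $K(n,f(n))\le K(n)+2\log(g(n)+1)+O(1)$ shows that $w(n,f(n))$ is at least a positive constant times $D^{-K(n)}/\Omega_n$. Every tail of the series of the latter terms is at least $1$, so $W(f)=\infty$. Thus, if $\rho=1$, the Bayesian code satisfies
\[
\liminf_{n\to\infty}\frac{|c(n)|-R(x^n)}{\log(1/\Omega_n)}=1\qquad\text{$\PP$-almost surely.}
\]
\end{example}

The same tails govern the catch-up time, whose size was asked about in \cite{Debowski09}. No assumption on the spread is needed here.

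\begin{theorem}[catch-up time]
\label{theoCUT}
Suppose that $\PP$ is not purely atomic, and take the margin $|c(n)|+1$. For every computable code $C$ with header $c$ there is $\kappa>0$ such that
\[
\PP\{\CUT(\bm{x};C)\ge N\}\ge\kappa\,\Omega_N\quad\text{for all }N\ge1 .
\]
If $C$ is Bayesian then $\PP\{\CUT(\bm{x};C)\ge N\}\asymp\Omega_N$.
\end{theorem}

\begin{proof}
The upper bound follows by summing the estimate of Lemma \ref{lemCount} over $n\ge N$. For the lower bound, take a rational $r>0$ smaller than the probability of the set of nonatoms. On this set $\PP(x^\ell)\to0$, whence $q_\ell(r)\to0$ as $\ell\to\infty$. So we can compute increasing lengths $\ell_n\ge n$ with $q_{\ell_n}(r)\le2^{-n}$. By (\ref{Quantile}), Lemma \ref{lemMixture} applies with $a_n=2^{1-n}$. Since $w(\ell_n,|c(\ell_n)|+1)\asymp D^{-K(n)}$, for some $\kappa'>0$ and all large $N$ we obtain
\[
\PP\{\CUT(\bm{x};C)\ge N\}\ge\min\{r/2,\ \kappa'\Omega_N-O(N2^{-N})\}.
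\]
The error term is $o(\Omega_N)$ because $\Omega_N\ge D^{-K(N)}$ and $K(N)\le2\log N+O(1)$. The remaining values of $N$ are covered by monotonicity.
\end{proof}

\emph{Remark:} It follows that $\EE g(\CUT)=\infty$ for every computable, nondecreasing and unbounded $g$ with nonnegative integer values, where $g(\infty):=\infty$. Indeed, the least $N_j\ge1$ with $g(N_j)\ge2^j$ has $K(N_j)\le2\log j+O(1)$, so $2^j\Omega_{N_j}\to\infty$.

\section{A zero-one law holds for every regular parameter}
\label{secEvery}

Now let $\Theta\subset\mathbb{R}^d$. Put $s_n:=\lceil\sqrt n\,\rceil$ and $[\theta]_n:=\lfloor s_n\theta\rfloor/s_n$, rounding each coordinate. The following conditions concern the smoothness of the model. They do not restrict the algorithmic nature of $\theta$.

\begin{definition}[regular parameter]
Parameter $\theta$ is regular if it is an interior point of a closed cube $J\subset\Theta$, a product of intervals with rational endpoints, such that for some $b>0$:
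\begin{enumerate}
\item[(R1)] for $\vartheta\in J$, function $(\vartheta,x)\mapsto\PP_\vartheta(x)$ is positive and computable, and $\ln\PP_\vartheta(x)+b|x|\,\|\vartheta\|^2$ is convex in $\vartheta$;
\item[(R2)] measure $b\pi$ is at least the Lebesgue measure on $J$;
\item[(R3)] under $\PP_\theta$, ratio $n^{d/2}\PP(x^n)/\PP_\theta(x^n)$ is bounded in probability and $n^2\PP_\theta(x^n)\to0$ in probability.
\end{enumerate}
\end{definition}

The first half of (R3) is a weak form of the familiar asymptotics of Bayesian mixtures \cite{ClarkeBarron90}. In Example \ref{exExp} we check all three conditions for exponential families.

\begin{theorem}[every parameter]
\label{theoEvery}
Let $C$ be a Bayesian code with header $c$ and let $\theta$ be regular. For every margin $f$,
\[
\PP_\theta(\UU(C,f))=
\begin{cases}
1&\text{if }W_\theta(f)<\infty,\\
0&\text{if }W_\theta(f)=\infty,
\end{cases}
\]
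where $W_\theta(f)$ is the series (\ref{SeriesTheta}).
\end{theorem}

\begin{proof}
For $\tau\in s_n^{-1}\mathbb{Z}^d$ put $\Delta_{n,\tau}:=\tau+[-2/s_n,2/s_n]^d$. Let $I_n$ be the set of those $\tau$ for which $\Delta_{n,\tau}\subset J$, so that $|I_n|=O(n^{d/2})$. For $\tau\in I_n$ and $|x|=n$, define
\[
Q_{n,\tau}(x):=\int_{\Delta_{n,\tau}}\PP_\vartheta(x)\,d\vartheta,\qquad
H_{n,\tau}(x):=\min_{\vartheta\in\Delta_{n,\tau}}\PP_\vartheta(x).
\]
Both functions are positive and computable by (R1). A point lies in at most $5^d$ of the cubes, so (R2) gives
\begin{align}
\label{Overlap}
\sum_{\tau\in I_n}Q_{n,\tau}(x)\le5^db\,\PP(x).
\end{align}
Write $\tau_n:=[\theta]_n$ and $\Gamma_n:=[-3/s_n,3/s_n]^d$. For large $n$ we have
\[
\theta+[-1/s_n,1/s_n]^d\subset\Delta_{n,\tau_n}\subset\theta+\Gamma_n\subset J .
\]
All statements involving $\theta$ below refer to such $n$.

For $|x|=n$, function $\phi(u):=\ln(\PP_{\theta+u}(x)/\PP_\theta(x))+bn\|u\|^2$ is convex on $\Gamma_n$ and vanishes at $0$. Hence $\phi(u)+\phi(-u)\ge0$, and $\phi$ attains its maximum at a vertex of $\Gamma_n$. Since $n\|u\|^2\le9d$ on $\Gamma_n$, these two facts yield
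\begin{align}
\label{Convex}
\PP_{\theta+u}(x)\PP_{\theta-u}(x)\ge e^{-18bd}\,\PP_\theta(x)^2,\qquad
\PP_{\theta-u}(x)\le e^{9bd}\sum_v\PP_{\theta+v}(x)
\end{align}
for $u\in\Gamma_n$, where $v$ runs through the $2^d$ vertices.

\emph{Convergence.} By the first inequality in (\ref{Convex}), the arithmetic mean of $\PP_{\theta+u}(x)$ and $\PP_{\theta-u}(x)$ is at least $e^{-9bd}\PP_\theta(x)$. Integrating over $u\in[-1/s_n,1/s_n]^d$ and then using (\ref{Overlap}), we obtain
\begin{align}
\label{Dominate}
\PP_\theta(x)=O\bigl(n^{d/2}Q_{n,\tau_n}(x)\bigr),\qquad
\PP_\theta(x)=O\bigl(n^{d/2}\PP(x)\bigr),
\end{align}
uniformly in $x\in\mathbb{X}^n$. Apply Lemma \ref{lemCount} with $\lambda(\tau,x):=Q_{|x|,\tau}(x)/\PP(x)$ for $\tau\in I_{|x|}$, and $\lambda(\tau,x):=0$ otherwise. This is allowed by (\ref{Overlap}). Since $D^{-|C(x)|}\asymp D^{-|c(n)|}\PP(x)$, we get
\[
Q_{n,\tau}(B(n,t))=O\bigl(D^{|c(n)|-t-K(n,t,\tau)}\bigr).
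\]
By (\ref{Dominate}), probability $\PP_\theta(B(n,f(n)))$ is thus at most a constant times the $n$-th term of $W_\theta(f)$. The Borel--Cantelli lemma gives the first case.

\emph{Divergence.} Combining the two inequalities in (\ref{Convex}), we find
\[
\frac{\PP_\theta(x)}{H_{n,\tau_n}(x)}\le e^{27bd}\sum_v\frac{\PP_{\theta+v}(x)}{\PP_\theta(x)} .
\]
The right-hand side has $\PP_\theta$-expectation $2^de^{27bd}$. Together with (R3), this shows that
\begin{align}
\label{Tight}
s_n^d\,\PP(x^n)/H_{n,\tau_n}(x^n)\quad\text{is bounded in $\PP_\theta$-probability.}
\end{align}
Compute rationals $\tilde H_{n,\tau}(x)$ between $H_{n,\tau}(x)/2$ and $H_{n,\tau}(x)$. For a positive integer $M$, define a scheme by $\ell_n:=n$, $a_n:=n^{-2}$, the index sets $I_n$, and
\[
p_{n,\tau}(x):=s_n^d\tilde P(x)/M,\qquad
G_{n,\tau}:=\bigl\{x\in F_n:s_n^d\tilde P(x)/M\le\min\{\tilde H_{n,\tau}(x),n^{-2}\}\bigr\}.
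\]
The total weight of $G_{n,\tau}$ is at most $\sum_xH_{n,\tau}(x)\le1$, and $\alpha_1<\infty$. Condition (\ref{Cheap}) holds with $u_n:=M'D^{-|c(n)|}s_n^{-d}$ for a large integer $M'$.

Fix $r\in(0,1)$. We check that, for large $M$, measure $\PP_\theta$ fills this scheme to level $r$ along $(\tau_n)$. On $G_{n,\tau_n}$ we have $p_{n,\tau_n}\le H_{n,\tau_n}\le\PP_\theta$, whereas (\ref{Dominate}) gives $p_{n,\tau_n}\ge\gamma\PP_\theta$ for some $\gamma>0$. By (\ref{Tight}), we can choose $M$ so that, for large $n$,
\[
s_n^d\tilde P(x^n)/M\le\tilde H_{n,\tau_n}(x^n)
\]
holds with $\PP_\theta$-probability at least $(1+r)/2$. By (R3), we have $\tilde H_{n,\tau_n}(x^n)\le\PP_\theta(x^n)\le n^{-2}$ with probability tending to $1$. Finally, $\PP_\theta\{x^n\notin F_n\}=O(n^{d/2}2^{-n})$ by (\ref{Dominate}). So $\PP_\theta(G_{n,\tau_n})\ge r$ for large $n$.

Apply Theorem \ref{theoLower} with $t_n=f(n)$. The numbers $v_n$ equal the terms of $W_\theta(f)$ up to a bounded factor. If the series diverges then $\PP_\theta(\UU(C,f))\le1-r$, and $r<1$ was arbitrary.
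\end{proof}

For simple margins the test involves the digits of $\theta$ only. Put $K_k(\theta):=K(k,\lfloor D^k\theta\rfloor)$, and let $\dim\theta:=\liminf_kK_k(\theta)/k$ be the effective dimension of $\theta$, cf.\ \cite{Mayordomo02}.

\begin{corollary}
\label{corDim}
Let $C$ and $\theta$ be as in Theorem \ref{theoEvery}. Let $g$ be a computable integer function, and put $f(n):=|c(n)|+g(k)$ for $D^{2k}\le n<D^{2k+2}$. Then $\PP_\theta(\UU(C,f))$ equals $1$ or $0$ according as
\begin{align}
\label{Digits}
\sum_kD^{dk-g(k)-K_k(\theta)}
\end{align}
converges or diverges. Consequently, $\PP_\theta$-almost surely,
\[
\limsup_{n\to\infty}\frac{R(x^n)-|c(n)|}{\log n}=\frac{d-\dim\theta}{2}.
\]
\end{corollary}

\begin{proof}
For $n$ in the $k$-th block we have $D^k\le s_n\le D^{k+1}$. Given $n$, each of $[\theta]_n$ and $\lfloor D^k\theta\rfloor$ therefore determines a bounded list of candidates for the other. Hence $K(n,f(n),[\theta]_n)=K(n,\lfloor D^k\theta\rfloor)+O(1)$. Moreover, uniformly in $k$ and $z\in\mathbb{Z}^d$,
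\[
\sum_{D^{2k}\le n<D^{2k+2}}D^{-K(n,z)}\asymp D^{-K(k,z)} .
\]
Here the upper bound is the coding theorem, and the lower bound comes from the term $n=D^{2k}$. So $W_\theta(f)$ converges exactly when (\ref{Digits}) does. For $g(k)=\lfloor\sigma k\rfloor$ with rational $\sigma$, series (\ref{Digits}) converges if $\sigma>d-\dim\theta$ and diverges if $\sigma<d-\dim\theta$. Since $\log n=2k+O(1)$, the last claim follows.
\end{proof}

For constant $g$, the convergence of (\ref{Digits}) is the ``ample excess'' criterion of Martin-L\"of randomness \cite{MillerYu08}. This case corresponds to the dichotomy known from \cite{VovkVyugin93,Debowski09b}.

\begin{example}[exponential families]
\label{exExp}
Let
\[
\PP_\vartheta(x^n)=\prod_{m=1}^nh(x_m)\exp\bigl(\vartheta\cdot T(x_m)-\psi(\vartheta)\bigr)
\]
on an open convex set $\Theta\subset\mathbb{R}^d$. Assume that $h>0$, $T$ and $\psi$ are computable, that the values of $T$ lie in no affine hyperplane, and that $\pi$ has a positive continuous density. As always, $\PP$ is computable. The Bernoulli, multinomial, Poisson and geometric models are of this kind. We claim that every $\theta\in\Theta$ is regular.

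The Hessian of $\ln\PP_\vartheta(x^n)$ is $-n\nabla^2\psi(\vartheta)$, where $\nabla^2\psi$ is continuous and positive definite. This gives (R1) on any small cube, and (R2) is clear. Also, $\max_{|x|=n}\PP_\theta(x)$ decays exponentially. It remains to check the first half of (R3). We have
\[
\ln\frac{\PP_{\theta+u}(x^n)}{\PP_\theta(x^n)}=\sqrt n\,u\cdot Y_n-n\Psi(u),
\]
where $\Psi(u):=\psi(\theta+u)-\psi(\theta)-u\cdot\nabla\psi(\theta)$, and $Y_n:=n^{-1/2}\sum_{m\le n}(T(x_m)-\nabla\psi(\theta))$ is bounded in probability. Choose $\epsilon,\eta>0$ so that $\theta+u\in\Theta$ and $\Psi(u)\ge\eta\|u\|^2$ for $\|u\|\le\epsilon$. By convexity, $\Psi(u)\ge\eta\epsilon\|u\|$ for $\|u\|\ge\epsilon$. If $\|Y_n\|\le y$ and $\sqrt n\ge2y/(\eta\epsilon)$ then
\[
\frac{\PP(x^n)}{\PP_\theta(x^n)}\le O(1)\int_{\mathbb{R}^d}e^{y\sqrt n\|u\|-\eta n\|u\|^2}du+e^{-n\eta\epsilon^2/2}=O(n^{-d/2}),
\]
with a constant depending on $y$. This proves the claim.
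\end{example}

\section{Conclusion}
\label{secConclusion}

The margin $|c(n)|+1$ is one solution of a convergence condition. When the spread is positive, the same condition describes everything that computable codes can achieve almost surely, and Bayesian codes achieve all of it. In smooth models an analogous condition applies to each parameter separately. It was conjectured in \cite{Debowski09} that other codes may catch up much sooner than Bayesian ones. By Theorem \ref{theoCUT}, with the header and the margin $|c(n)|+1$ fixed, they gain at most a constant factor in the tail probability under the Bayesian measure. Larger gains at particular parameters are not excluded.

Two cases are not settled here. The first is that of measures under which $\PP(x^n)$ decays very slowly.

\begin{question}
Which margins can computable codes attain when $\rho=0$? By Theorem \ref{theoMain}(iii), series (\ref{Series}) is not the answer.
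\end{question}

The second is that of singular models, where (R3) may fail. For such models Troiani and Murfet \cite{TroianiMurfet26} bound the Solomonoff code length with the learning coefficient in place of $d/2$. Theorem \ref{theoLower} does not use smoothness, so it may be applicable there too.

\begin{question}
What should replace $n^{d/2}$ and $[\theta]_n$ in (\ref{SeriesTheta}) at a singular parameter?
\end{question}

\end{document}
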